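**Statistique/*Statistics***

Claude

*Autonomous unpublished manuscript*

# The regret of bandwidth selection for the kernel deconvolution density estimator

**Abstract** We observe i.i.d. copies of $Y=X+\varepsilon$, where the error is independent of $X$ and has a known density with zero-free Fourier transform. The density $f$ of $X$ is estimated with a band-limited kernel of order $k$ whose Fourier transform is smooth. The regret of a bandwidth is the excess of its integrated squared error over the smallest one attainable on the same sample. We construct a data-driven bandwidth with regret $O_P(1/n)$ for every such error law, the normal included. This requires a convexity condition, met by the usual deconvolution kernel, and that $f$ be the convolution of the error density with a function of Sobolev smoothness above $k+1/4$. For ordinary smooth errors satisfying a standard derivative bound, we find the minimax order of the regret over nondegenerate Sobolev classes of bounded densities, for every smoothness $s>0$. Least squares cross-validation attains this order if and only if $s\le k+1/4$. For these errors the new bandwidth attains it within a factor $\log^2n$ for all $s$, and has the best possible limit law for smooth $f$ under a completeness condition.

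## Le regret du choix de la fenêtre pour l'estimateur à noyau de déconvolution

**Résumé** Nous construisons une fenêtre dont l'erreur quadratique intégrée ne dépasse l'erreur minimale que de $O_P(1/n)$. Ceci vaut pour tout bruit de densité connue dont la transformée de Fourier ne s'annule pas, si la densité estimée est suffisamment plus régulière que celle du bruit et si le noyau vérifie une condition de convexité. Pour un bruit de régularité ordinaire, sous les hypothèses de la Section 2, nous déterminons l'ordre minimax de cet excès sur des classes de Sobolev.

## Version française abrégée

On observe $n$ copies indépendantes de $Y=X+\varepsilon$ et l'on estime la densité de $X$ avec un noyau d'ordre $k$. Notons $b_0$ la fenêtre aléatoire qui minimise l'erreur quadratique intégrée $ISE$. Notre fenêtre $\hat b$ minimise un critère de validation croisée dont seul le second terme est tronqué en fréquence.

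THÉORÈME. – *Sous les hypothèses* (A.1)–(A.4), *on a* $ISE(\hat b)-ISE(b_0)=O_P(1/n)$ *et* $\hat b^k-b_0^k=O_P(n^{-1/2})$.

Sous (A.1), (A.2), (A.5) et (A.6), le Théorème 2.2 donne l'ordre minimax du regret pour toute régularité $s>0$. La validation croisée usuelle l'atteint si et seulement si $s\le k+1/4$. Le Théorème 2.3 donne des lois limites et une borne d'efficacité.

---

## 1. Introduction

Consider a sample $Y_1,\dots,Y_n$ of independent copies of
$$Y=X+\varepsilon .\tag{1}$$
Here $X$ has an unknown density $f$, the error $\varepsilon$ is independent of $X$ with a known density $h$, and $g=f*h$ is the density of $Y$. Write $\Phi_\tau(t)=\int e^{\mathrm itx}\tau(x)\,dx$, let $\Phi_n$ be the empirical characteristic function, and put $\omega=1/|\Phi_h|$. *An integral written without a differential is taken over the frequency $t$, with respect to $dt/2\pi$.*

The estimator $f_b$ of Stefanski and Carroll [20], with kernel $K$ and bandwidth $b\in(0,1]$, is given by
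$$\Phi_{f_b}=\kappa_b\,\Phi_n/\Phi_h,\qquad \kappa_b(t)\triangleq\Phi_K(bt).\tag{2}$$
Let $b_0$ minimize $ISE(b)=\int(f_b-f)^2dx$ over $(0,1]$, and define the regret
$$REG(b)\triangleq ISE(b)-ISE(b_0).$$

Youndjé and Wells [22] proved that the cross-validation method of Rudemo [19] and Bowman [2], adapted to (1), gives $REG/ISE(b_0)\to0$ almost surely. They assume that $\Phi_h$ decays polynomially, that $f$ is twice differentiable, and that bandwidths lie in a suitable grid. Hesse [16] had obtained convergence in probability. Later work includes plug-in and bootstrap rules (Delaigle and Gijbels [8]), penalization (Comte, Rozenholc and Taupin [7]) and cross-validation for ridge estimators (Hall and Meister [15]). Unbiased risk estimation is nevertheless known to be unstable in inverse problems; see Cavalier and Golubev [5] and Kent [18]. These papers leave open how small the regret can be, and whether cross-validation makes it that small.

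For direct observations and second-order kernels both questions are settled. Hall and Marron [12–14] showed that cross-validation finds $b_0$ with relative error $n^{-1/10}$, and that no rule improves this order, however smooth $f$ is. Hall and Johnstone [11] improved the constant, and proved theirs optimal, by reducing the problem to the estimation of a quadratic functional. We show that with measurement error cross-validation can be beaten by a power of $n$.

Our rule starts from
$$ISE(b)=\int f_b^2\,dx-2\int f_bf\,dx+\int f^2dx .$$
The first term carries the amplified high-frequency noise, but it is observed exactly. The second is unknown, but for smooth $f$ it depends mainly on low frequencies. We therefore keep the first term and estimate the second on a symmetric set $\Omega$ of frequencies only:
$$CV_\Omega(b)\triangleq\int f_b^2\,dx-2\int_\Omega\kappa_b\,\alpha_n\,\omega^2,\qquad \alpha_n(t)\triangleq\frac1{n(n-1)}\sum_{l\ne m}e^{\mathrm it(Y_l-Y_m)} .\tag{3}$$
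The choice $\Omega=\mathbb R$ is the criterion of [22]. We call its minimizer $\hat b_{CV}$.

To choose $\Omega$, set
$$\Omega_n\triangleq\big\{t:\ (1+|t|)^{k+1/2}\log^2(e+|t|)\,\omega^2(t)\le\sqrt n\big\},$$
where $k$ is the order of the kernel. Let $I_0=\{|t|<1\}$ and $I_j=\{2^{j-1}\le|t|<2^j\}$ for $j\ge1$, and put
$$\hat E_j\triangleq\int_{I_j\setminus\Omega_n}\alpha_n\omega^2,\qquad \sigma_j\triangleq\frac1n\Big(\int_{I_j\setminus\Omega_n}\omega^4\Big)^{1/2},\qquad \hat{\mathcal J}\triangleq\{j\le2\log_2n:\ \hat E_j>\sigma_j\log n\}.$$
The proposed bandwidth $\hat b$ minimizes (3) with
$$\Omega=\Omega_n\cup\bigcup_{j\in\mathcal J}I_j\tag{4}$$
and $\mathcal J=\hat{\mathcal J}$. It uses no information about $f$.

Frequency truncation of cross-validation goes back to Chiu [6], who aimed at the minimizer of the mean of $ISE$ for direct data. The block tests resemble those used for quadratic functionals by Cai and Low [4]. Section 2 states the results and Section 3 proves them.

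## 2. The optimality results

All minimizations are over $(0,1]$. We take the largest minimizer, or $1$ if there is none. Each theorem uses some of the following assumptions.

(A.1) $\Phi_h(t)\neq0$ for all real $t$.

(A.2) $\Phi_K(t)=\kappa(|t|^k)$, where $k\ge2$ is an even integer and the real function $\kappa$ has a Lipschitz second derivative on $[0,\infty)$. Moreover $\kappa(0)=1$, $c_K\triangleq-\kappa'(0)>0$, $\kappa<1$ on $(0,\infty)$, and $\kappa=0$ on $[1,\infty)$.

(A.3) $\kappa^2$ is convex.

(A.4) $\int(1+|t|)^{2\nu}|\Phi_f/\Phi_h|^2<\infty$ for some $\nu>k+1/4$.

(A.5) $|t|^\beta|\Phi_h(t)|\to c_h\in(0,\infty)$ as $|t|\to\infty$, for some $\beta>0$.

(A.6) For large $|t|$, $\Phi_h$ is continuously differentiable and $\Phi_h'(t)=O(|t|^{-\beta})$.

(A.7) If $Em(Y)^2<\infty$ and $E(m(Y)\mid X)=0$ a.s., then $m(Y)=0$ a.s.

*Remark 1.* – The usual kernel $\Phi_K(t)=(1-t^2)_+^3$ satisfies (A.2) and (A.3) with $k=2$. For normal errors, (A.4) holds for every finite normal mixture whose component variances exceed the error variance. Under (A.5), it says that $f$ lies in a Sobolev space $H^s$ with $s>k+\beta+1/4$. Laplace and gamma errors satisfy (A.5) and (A.6).

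Condition (A.7) holds for standard Laplace errors when $f>0$ a.e. Indeed $m*h$ then converges absolutely and vanishes everywhere, and $m=(1-d^2/dx^2)(m*h)$.

Let $R\triangleq\int (f^{(k)})^2dx$. Under (A.4), define the real function $\psi\in L^2$ by
$$\psi(y)\triangleq\int|t|^ke^{\mathrm ity}\,\overline{\Phi_f}/\Phi_h .$$
The first theorem puts no condition on the rate at which $\Phi_h$ decays.

THEOREM 2.1. – *Under* (A.1)–(A.4),
$$\hat b^k-b_0^k=O_P(n^{-1/2})\qquad\text{and}\qquad n\,REG(\hat b)\le Z_n^2/R+o_P(1),$$
*where $Z_n=n^{-1/2}\sum_l(\psi(Y_l)-E\psi(Y))$ converges in law to $\mathcal N(0,\operatorname{Var}\psi(Y))$.*

For normal errors the minimal mean of $ISE$ is of order $(\log n)^{-k}$, and the stochastic part of $ISE$ does not concentrate around its mean (Holzmann and Boysen [17]). Under (A.4) the regret is still $O_P(1/n)$. We do not claim that this order is the smallest possible for supersmooth errors.

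For ordinary smooth errors we determine the smallest order at every smoothness. Let $\mathcal F(s,L)$ be the set of densities with
$$\sup f\le L,\qquad\int(1+|t|)^{2s}|\Phi_f|^2\le L,\qquad\int f^2dx\ge1/L .$$
Put $N\triangleq2k+2\beta+1$ and
$$\rho(s)\triangleq\begin{cases}\dfrac{4s+1}{4s+4\beta+2},&0<s\le k,\\[2mm]\dfrac{2k+1}N,&k<s\le k+\frac14,\\[2mm]\min\Big\{\dfrac{4(2s-k)}{4s+4\beta+1},\ \dfrac{2s+1}N,\ 1\Big\},&s>k+\frac14 .\end{cases}$$
Let $T_s\triangleq n^{2/(4s+4\beta+1)}$, and let $\hat b_s$ minimize (3)–(4) with $\mathcal J=\{j:2^j\le T_s\}$.

THEOREM 2.2. – *Assume* (A.1), (A.2) *and* (A.5), *and let $s>0$.*

(i) *Uniformly over $\mathcal F(s,L)$,*
$$REG(\hat b_s)=O_P(n^{-\rho(s)}),\qquad REG(\hat b)=O_P(n^{-\rho(s)}\log^2n).$$
*If $s\le k+1/4$, then also $REG(\hat b_{CV})=O_P(n^{-\rho(s)})$ uniformly.*

(ii) *If* (A.6) *holds and $L$ is large enough, there is $c>0$ such that*
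$$\liminf_{n\to\infty}\ \inf_{\tilde b}\ \sup_{f\in\mathcal F(s,L)}P_f\big(REG(\tilde b)\ge c\,n^{-\rho(s)}\big)>0,$$
*where the infimum is over all statistics with values in $(0,1]$.*

THEOREM 2.3. – *Assume* (A.1), (A.2) *and* (A.5), *and let $f\in H^s$.*

(i) *If $s>k$, then $n^{(2k+1)/N}REG(\hat b_{CV})$ converges in law to a positive multiple of $\chi_1^2$. Moreover, for any nonrandom bandwidths $b=b(n,f)$ and any $\epsilon_n\to0$,*
$$P\big(REG(b)\le\epsilon_nn^{-(2k+1)/N}\big)\to0 .$$

(ii) *If $s>k+\beta+1/4$, then*
$$n\,REG(\hat b)\xrightarrow{d}\gamma\chi_1^2,\qquad\gamma\triangleq\frac{k\operatorname{Var}\psi(Y)}{NR}.$$
*The same limit holds along any sequence of densities converging to $f$ in $H^s$.*

(iii) *If $s>k+\beta+1/4$ and* (A.7) *holds, then for all $z,\epsilon>0$ and every sequence of statistics $\tilde b$,*
$$\liminf_{n\to\infty}\ \sup_{\|\tilde f-f\|_{H^s}\le\epsilon}P_{\tilde f}\big(n\,REG(\tilde b)>z\big)\ge P(\gamma\chi_1^2>z).$$
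*Here $\tilde f$ ranges over densities and the regret is computed for $\tilde f$.*

*Remark 2.* – Under the assumptions of Theorem 2.2(ii), cross-validation is therefore minimax in order exactly when $s\le k+1/4$. Above this threshold $\hat b$ beats it by a power of $n$. It also beats the unknown minimizer of the mean of $ISE$, which is the target of plug-in and bootstrap rules.

For example, take Laplace errors, $k=2$ and $s>17/4$. Then $ISE(\hat b_{CV})/ISE(b_0)-1$ is of order $n^{-1/9}$, whereas $ISE(\hat b)/ISE(b_0)-1=O_P(n^{-5/9})$. For $k=2$, any $\beta>0$ and $s>\beta+9/4$, Lemma 3.3 below gives
$$\hat b/b_0-1=O_P\big(n^{-(2\beta+1)/(4\beta+10)}\big).$$
This is faster than the error-free limit $n^{-1/10}$, and it improves as $\beta$ grows.

*Remark 3.* – The first term in the minimum defining $\rho$ is of the kind met in estimating quadratic functionals (Bickel and Ritov [1], Butucea [3]). The second comes from the product of the observed noise with an undetectable component of $f$ at frequency $1/b_0$. It is strictly the smallest for some $s$ exactly when $\beta>3/4+\sqrt{k+1}$. The jump of $\rho$ at $s=k$ occurs because, for $s\le k$, the risk can have two distant minimizers.

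## 3. Proofs of the theorems

The letters $c,C$ denote positive constants that may change from line to line. All densities below are bounded, and $\sup g\le\sup f$. We differentiate with respect to $x=b^k$ and write $\partial=d/dx$. Thus $\partial\kappa_b(t)=|t|^k\kappa'(|bt|^k)$.

### 3.1. Decompositions and block bounds

Put $\varphi=\Phi_f$, $\hat\varphi=\Phi_n/\Phi_h$, $\zeta_l=e^{\mathrm itY_l}/\Phi_h-\varphi$, and
$$\xi=\hat\varphi-\varphi,\qquad\ell=\operatorname{Re}(\xi\bar\varphi),\qquad U=\frac1{n(n-1)}\sum_{l\ne m}\zeta_l\bar\zeta_m .$$
Expanding the products gives
$$\alpha_n\omega^2=|\varphi|^2+2\ell+U,\qquad|\xi|^2=(1-\tfrac1n)U+\tfrac1n(\omega^2-|\varphi|^2-2\ell).$$
Let $B(b)=\int(1-\kappa_b)^2|\varphi|^2$ and $V(b)=\int\kappa_b^2|\xi|^2$. The mean of $ISE(b)$ is
$$M(b)=B(b)+\frac1n\int\kappa_b^2(\omega^2-|\varphi|^2).$$
Let $D(b)=CV_\Omega(b)-ISE(b)+\int f^2dx$. By Parseval's identity,
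$$ISE(b)=B(b)+V(b)-2\int\kappa_b(1-\kappa_b)\ell,\tag{5}$$
$$ISE(b)-M(b)=(1-\tfrac1n)\int\kappa_b^2U-2\int\big(\kappa_b(1-\kappa_b)+\tfrac1n\kappa_b^2\big)\ell,\tag{6}$$
$$D(b)=-2\int_\Omega\kappa_b(\ell+U)+2\int_{\Omega^c}\kappa_b(|\varphi|^2+\ell).\tag{7}$$

Call a function $a$ on $[0,\infty)$ a *profile* if it is Lipschitz and vanishes on $[1,\infty)$. The functions $\kappa$, $\kappa^2$ and their first two derivatives are profiles. So is $y\mapsto\kappa(y)(1-\kappa(y))/y$.

LEMMA 3.1. – *Let $\Omega$ be a nonrandom symmetric set. There are nonnegative random variables $Q_j(\Omega)$ and $\Lambda_j(\Omega)$ with*
$$EQ_j(\Omega)\le\frac Cn\Big(\int_{I_j\cap\Omega}\omega^4\Big)^{1/2},\qquad E\Lambda_j(\Omega)\le\frac C{\sqrt n}\Big(\int_{I_j\cap\Omega}\omega^2|\varphi|^2\Big)^{1/2},$$
*and with the following property. For every profile $a$, every $i\in\{0,1,2\}$ and all $b\in(0,1]$, the weight $A(t)=|t|^{ik}a(|bt|^k)$ satisfies*
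$$\Big|\int_{I_j\cap\Omega}AU\Big|\le C_a2^{ijk}Q_j(\Omega),\qquad\Big|\int_{I_j\cap\Omega}A\ell\Big|\le C_a2^{ijk}\Lambda_j(\Omega).$$
*Both integrals vanish when $2^j>2/b$.*

*Proof.* Let $I$ be a bounded symmetric set. Then $\int_I\ell$ is the centred sample mean of the function $y\mapsto\int_Ie^{\mathrm ity}\bar\varphi/\Phi_h$. Also $\int_IU$ is a degenerate $U$-statistic. Its kernel is obtained by centring $w(y-y')$ in each variable, where $w(y)=\int_Ie^{\mathrm ity}\omega^2$. Since $g$ is bounded, Parseval's identity gives
$$E\Big(\int_I\ell\Big)^2\le\frac Cn\int_I\omega^2|\varphi|^2,\qquad E\Big(\int_I\zeta_1\bar\zeta_2\Big)^2\le C\int_I\omega^4,\qquad E\Big(\int_IU\Big)^2\le\frac C{n^2}\int_I\omega^4.\tag{8}$$
Let $F(u)$ be the integral of $U$ over $I_j\cap\Omega\cap[-u,u]$, and set
$$Q_j(\Omega)=|F(2^j)|+2^{-j}\int_0^{2^j}|F(u)|\,du .$$
On $[0,2^j]$ we have $|A|+2^j|A'|\le C_a2^{ijk}$, so integration by parts gives the bound for $U$. The bound for $\ell$ is obtained in the same way. ∎

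Write $Q_j=Q_j(\Omega_n)+Q_j(\Omega_n^c)$, $\Lambda_j=\Lambda_j(\Omega_n)+\Lambda_j(\Omega_n^c)$ and $E_j=\int_{I_j\setminus\Omega_n}|\varphi|^2$. Given a possibly random $\mathcal J$ in (4), put
$$\Upsilon_j=Q_j(\Omega_n^c)\ \text{ if }j\in\mathcal J,\qquad\Upsilon_j=E_j\ \text{ if }j\notin\mathcal J .$$
Cross-validation is the case where $\mathcal J$ contains every $j$. By (7) and Lemma 3.1,
$$|\partial D(b)|\le C\Delta(b),\qquad\Delta(b)\triangleq\sum_{2^j\le2/b}2^{jk}\big(\Lambda_j+Q_j(\Omega_n)+\Upsilon_j\big).\tag{9}$$
The definition of $\Omega_n$ gives $\sqrt n\,2^{jk}EQ_j(\Omega_n)\le C(1+j)^{-2}$. For fixed $j$ the left side tends to zero. Hence, by dominated convergence,
$$\sum_j2^{jk}EQ_j(\Omega_n)=o(n^{-1/2}).\tag{10}$$

LEMMA 3.2. – *For $\mathcal J=\hat{\mathcal J}$ there is an event $\mathcal E$ with $P(\mathcal E^c)\le C/\log n$ such that $E(\Upsilon_j1_{\mathcal E})\le CE_j$ for all $j$, and $E(\Upsilon_j1_{\mathcal E})\le C\sigma_j\log n$ for $j\le2\log_2n$.*

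*Proof.* Regard $\zeta_1$ as a random element of the real Hilbert space of Hermitian functions in $L^2(I_j\setminus\Omega_n)$. By the middle bound in (8), its covariance operator has Hilbert–Schmidt norm at most $Cn\sigma_j$. Hence $\int_{I_j\setminus\Omega_n}\ell$ has variance at most $C\sigma_jE_j$. So $\hat E_j$ has mean $E_j$ and variance at most $C(\sigma_j^2+\sigma_jE_j)$.

Let $\mathcal E$ be the event that no block with $E_j\le\sigma_j$ is selected. By Chebyshev's inequality each such block is selected with probability at most $C/\log^2n$, which bounds $P(\mathcal E^c)$. On $\mathcal E$, selection of block $j$ contributes at most $C\sigma_j1\{E_j>\sigma_j\}$ to the mean of $\Upsilon_j$. Omission contributes at most $E_jP(j\notin\hat{\mathcal J})$. If $E_j\ge2\sigma_j\log n$ and $j\le 2\log_2n$, this probability is at most $C\sigma_j/E_j$. Both bounds follow. ∎

### 3.2. Proof of Theorem 2.1

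By (A.4) and the definition of $\Omega_n$,
$$\sum_j2^{jk}E_j\le\frac C{\sqrt n}\int_{\Omega_n^c}(1+|t|)^{2k+1/2}\log^2(e+|t|)\,\omega^2|\varphi|^2=o(n^{-1/2}),$$
because $\Omega_n$ eventually contains any compact set. With (10) and Lemma 3.2, this shows that the terms of $\partial D$ involving $U$ and $|\varphi|^2$ are $o_P(n^{-1/2})$, uniformly in $b$.

For the linear terms, (A.4) gives $2^{jk}E\Lambda_j\le Cn^{-1/2}2^{-j(\nu-k)}$, which is summable in $j$. So for any profile $a$ the integrals
$$\int|t|^ka(|bt|^k)\,\ell\qquad\text{and}\qquad\int|t|^ka(|bt|^k)(1_\Omega-1_{\Omega^c})\,\ell$$
are $O_P(n^{-1/2})$, uniformly in $b$.

Now let $\delta_n\to0$. A fixed block $I_j$ eventually lies in $\Omega_n$, and $E\int_{I_j}|\ell|=O(n^{-1/2})$. On that block, $a(|bt|^k)\to a(0)$ uniformly for $b\le\delta_n$. The summable bound controls the remaining blocks. Hence both integrals equal $n^{-1/2}(a(0)Z_n+o_P(1))$, uniformly for $b\le\delta_n$. By (5) and (7), uniformly in that range,
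$$\partial D(b)=n^{-1/2}\big(2c_KZ_n+o_P(1)\big),\tag{11}$$
$$\partial ISE(b)=\partial F(b)+o_P(n^{-1/2}),\qquad F(b)\triangleq B(b)+V(b)-2c_Kn^{-1/2}Z_nb^k.\tag{12}$$

The uniform derivative bounds show that, up to additive constants, both $ISE$ and $CV_\Omega$ differ from $B+V$ by $O_P(n^{-1/2})$ on $(0,1]$. Now $V\ge0$, and $V(b)\to0$ in probability for fixed $b$. Also $B(0+)=0$, and $B$ is bounded below by a positive constant on each $[\delta,1]$. Thus $b_0$ and $\hat b$ tend to zero in probability. These minimizers exist because $\Omega$ is bounded and $\int f_b^2dx\to\infty$ as $b\to0$, since $\Phi_n\notin L^2$. Choose $\delta_n\to0$ so that both are below $\delta_n$ with probability tending to one.

By (A.3), $V$ is a convex function of $x=b^k$ for every sample, whatever the error law. By dominated convergence, $\partial^2B(b)\to2c_K^2R$ as $b\to0$. Hence $\partial^2F\ge\mu_n$ on $(0,\delta_n]$, where $\mu_n\to2c_K^2R>0$.

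The first-order conditions, with (11) and (12), give
$$\partial F(b_0)=o_P(n^{-1/2}),\qquad\partial F(\hat b)=-n^{-1/2}\big(2c_KZ_n+o_P(1)\big).$$
Strong convexity now yields $\hat b^k-b_0^k=O_P(n^{-1/2})$ and
$$F(\hat b)-F(b_0)\le\frac{(\partial F(\hat b))^2}{2\mu_n}=\frac{Z_n^2/R+o_P(1)}n .$$
By (12), replacing $F$ by $ISE$ changes the left side by $o_P(n^{-1/2})\,|\hat b^k-b_0^k|=o_P(1/n)$. ∎

The derivation of (11) did not use (A.3), and it is uniform over densities for which the integral in (A.4) is bounded.

### 3.3. The shape of $ISE$ for ordinary smooth errors

From now on (A.5) holds, and all estimates are uniform over $\mathcal F(s,L)$. Put
$$b_n=n^{-1/N},\qquad v(b)=\frac1{nb^{2\beta+1}},\qquad\tau_j=\frac{2^{(2\beta+1/2)j}}n,\qquad e_j=\int_{I_j}|\varphi|^2\le C2^{-2js}.$$
By (A.2), $B(b)\asymp\int\min(1,|bt|)^{2k}|\varphi|^2$, so $B$ is increasing up to a constant factor. Since $|\varphi|\le1$ and $\int|\varphi|^2\ge1/L$,
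$$cb^{2k}\le B(b)\le Cb^{2\min(s,k)},\qquad(b2^j)^{2k}e_j\le CB(b)\ \text{ for }2^j\le2/b .$$
Also $M\asymp B+v$. In particular $v(b)/M(b)\le C\min(1,(b_n/b)^N)$, and so
$$b^{1/2}v(b)\le Cb_n^{1/2}M(b).\tag{13}$$

Let $\lambda=\log n$ for $\hat b$, and $\lambda=1$ for $\hat b_s$ and $\hat b_{CV}$. For $\hat b$, expectations are restricted to $\mathcal E$. Lemmas 3.1 and 3.2 give
$$EQ_j\le C\tau_j,\qquad E\Lambda_j\le Cn^{-1/2}2^{\beta j}e_j^{1/2},\qquad E\Upsilon_j\le C\lambda\tau_j .\tag{14}$$
For $j>2\log_2n$ the last bound holds because $\tau_j\ge1$. For $\hat b$ and $\hat b_s$ we have more precisely
$$E\Upsilon_j\le C\lambda\min(\tau_j,2^{-2js}).\tag{15}$$

LEMMA 3.3. – (a) *For $i=0,1,2$,*
$$\sup_b\ b^{ik}|\partial^i(ISE-M)(b)|/M(b)=o_P(1).$$
*Each of $b_0,\hat b,\hat b_s,\hat b_{CV}$ satisfies $M(b)/\min M\to1$ in probability.*

(b) *Let $s>k$. There is a window $W=[b_n/C_0,C_0b_n]$ such that, with probability tending to one, these four bandwidths are interior to $W$ and*
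$$REG(b)\asymp(\partial ISE(b))^2\asymp(b^k-b_0^k)^2\ \text{ on }W,\qquad REG(b)\ge cb_n^{2k}\ \text{ off }W.\tag{16}$$
*There is also a nonrandom $b_*\asymp b_n$ with the following property. For any $\epsilon_n\to0$, uniformly over those $b$ with $REG(b)\le\epsilon_nb_n^{2k}$,*
$$\frac b{b_*}=1+o_P(1),\qquad REG(b)=(1+o_P(1))\frac{k\,(\partial ISE(b))^2}{4c_K^2NR}.\tag{17}$$

*Proof.* (a) Divide each variable in (14) by the bound on its mean, with $0/0=0$. Multiply by $2^{-j/4}$ and add over the three variables and all $j$. The sum $\Xi$ is $O_P(1)$, and each variable is at most $2^{j/4}\Xi$ times its bound. Summing geometric series gives, for all $b$,
$$b^k\Delta(b)\le C\,\Xi\,b^{1/4}\big(\lambda v(b)+\sqrt{v(b)B(b)}\big).$$
By (6) and Lemma 3.1, the same bound holds for $b^{ik}|\partial^i(ISE-M)|$. The first assertion follows from (13).

Integrating (9) and using (13), we get for $b<b'$
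$$|D(b)-D(b')|\le C\,\Xi\,b^{1/4}\big(\lambda v(b)+\sqrt{v(b)B(b')}\big)\le C\,\Xi\lambda b_n^{1/4}\big(M(b)+M(b')\big).$$
Thus, if $b_M$ minimizes $M$, then uniformly in $b$
$$CV_\Omega(b)-CV_\Omega(b_M)\ge(1-o_P(1))M(b)-(1+o_P(1))M(b_M).$$
The same inequality holds for $ISE$. Since $M(0+)=\infty$, the minimizers exist with probability tending to one, and the second assertion follows.

(b) Here $M(b)\asymp b^{2k}+v(b)$. Choose $C_0$ so that $M\ge2\min M$ outside the interior of $W$. Part (a) then locates the bandwidths and gives the bound off $W$. Let
$$M_*(b)=c_K^2Rb^{2k}+v(b)\,c_h^{-2}\int|t|^{2\beta}\Phi_K^2 .$$
On $W$ we have $b^{ik}\partial^i(M-M_*)=o(b_n^{2k})$ for $i=0,1,2$. For the bias this follows by dominated convergence, uniformly because $s>k$ controls the tails of $|t|^{2k}|\varphi|^2$. For the variance it follows from (A.5) after substituting $u=bt$. By (a), the same approximation holds with $ISE$ in place of $M$.

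Therefore $\partial^2ISE\asymp1$ on $W$. Since $\partial ISE(b_0)=0$, this proves (16). Finally, $M_*$ has a unique minimizer $b_*$, and $\partial^2M_*(b_*)=2c_K^2RN/k$. This proves (17). ∎

### 3.4. Proof of Theorem 2.2(i)

*The case $s\le k$.* Let $u_n=n^{-1/(2s+2\beta+1)}$, so that $\min M\le Cu_n^{2s}$. By Lemma 3.3(a), with probability tending to one all four bandwidths lie in a nonrandom interval $\mathcal I$ on which $b\ge cu_n$ and $B(b)\le Cu_n^{2s}$. The regret of the minimizer of $CV_\Omega$ is then at most the oscillation of $D$ on $\mathcal I$. By (9) and (14), the mean of this oscillation is at most
$$C\int_{cu_n}^1\Big(\frac\lambda{nb^{2\beta+1/2}}+\frac{u_n^s}{\sqrt n\,b^\beta}\Big)\frac{db}b\le C\lambda u_n^{2s+1/2}=C\lambda n^{-\rho(s)} .$$
The same argument applies to $ISE-M$ in place of $D$. It shows, for later use, that
$$REG(b_M)=O_P(n^{-\rho(s)})\quad\text{for every minimizer }b_M\text{ of }M.\tag{18}$$

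*The case $s>k$.* At the minimizer of $CV_\Omega$ we have $\partial ISE=-\partial D$. By (9) and (16), its regret is at most $C\Delta(b_n/C_0)^2$ with probability tending to one. The linear part of $\Delta(b_n/C_0)$ has mean at most
$$\frac C{\sqrt n}\sum_{2^j\le C/b_n}2^{j(k+\beta-s)}\le C\begin{cases}b_n^{s+1/2},&s<k+\beta,\\n^{-1/2}\log n,&s=k+\beta,\\n^{-1/2},&s>k+\beta.\end{cases}\tag{19}$$
The part involving $Q_j(\Omega_n)$ is covered by (10). By (15), the part involving $\Upsilon_j$ has mean at most $C\lambda\min(b_n^{k+1/2},T_s^{k-2s})$ for $\hat b$ and $\hat b_s$. By (14), it has mean at most $Cb_n^{k+1/2}$ for $\hat b_{CV}$. When $s=k+\beta$, these bounds absorb the logarithm in (19). All the claims now follow from the identity
$$n^{-\rho(s)}=\max\big\{n^{-1},\ b_n^{2s+1},\ \min(b_n^{2k+1},T_s^{2k-4s})\big\},\qquad s>k.\tag{20}$$
∎

### 3.5. Proof of Theorem 2.2(ii)

The target $b_0$ depends on the sample. We therefore compare the losses of two densities on the *same* sample, and indicate the density by a subscript.

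Let $p(y)=(1-\cos y)/(\pi y^2)$ and $f_0(y)=(p(y)+p(y-\pi))/2$. Then $f_0\asymp(1+y^2)^{-1}$ and $g_0=f_0*h\ge c(1+y^2)^{-1}$. The transform $\varphi_0$ of $f_0$ is Lipschitz and supported in $[-1,1]$. Let $P_0$ be the law of the sample under $f_0$.

For $T>2$ put $u_T(y)=f_0(y)\cos Ty$. Its transform $\delta_T$ is supported in $\{||t|-T|\le1\}$, and $\int|\delta_T|^2$ does not depend on $T$. Let $T$ be large, and let $t_l\in[T,2T]$ be at mutual distance at least $3$. Then for all real $a_l$,
$$\int\frac{(\sum_la_l\,u_{t_l}*h)^2}{g_0}\,dy\le C\int(1+y^2)\Big(\sum_la_l\,u_{t_l}*h\Big)^2dy\le CT^{-2\beta}\sum_la_l^2.\tag{21}$$
Indeed, the functions $\delta_{t_l}\Phi_h$ have disjoint supports, and they and their derivatives are $O(T^{-\beta})$ by (A.5) and (A.6). This way of bounding $\chi^2$ distances follows Fan [9].

*A reduction for $s>k$.* Define
$$S_f(b)=\partial ISE_{f_0}(b)-\partial ISE_f(b)=2\int\partial\kappa_b\operatorname{Re}\big(\hat\varphi\,\overline{(\varphi-\varphi_0)}\big).$$
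Suppose that a prior on $\mathcal F(s,L)$ and a sequence $d_n=o(b_n^k)$ have two properties:

1. The marginal law of the sample is within $1/10$ of $P_0$ in total variation.
2. Under the joint law of $f$ and the sample, $\inf_W|S_f|\ge2d_n$ with probability at least $3/4$.

Given $\tilde b$, consider the event $\mathcal A=\{\tilde b\in W,\ |\partial ISE_{f_0}(\tilde b)|<d_n\}$, which depends only on the sample. Apply (16), ignoring events of vanishing probability. Under $P_0$, we have $REG_{f_0}(\tilde b)\ge cd_n^2$ on $\mathcal A^c$. Under the joint law, we have $REG_f(\tilde b)\ge cd_n^2$ on $\mathcal A\cap\{\inf_W|S_f|\ge2d_n\}$. The two probabilities add up to at least $9/10-1/4$. So the lower bound holds with rate $d_n^2$.

We give one prior for each term of (20). Below, $\eta$ is a small constant. We also fix $\epsilon>0$ so that $\kappa'\le-c_K/2$ on $[0,(3C_0\epsilon)^k]$.

*The term $1/n$.* Take $f=f_0+\eta n^{-1/2}(f_0(\cdot-1)-f_0)$. Then $|g/g_0-1|\le C\eta/\sqrt n$, which gives property 1. Uniformly on $W$,
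$$S_f(b)=\frac{2\eta}{\sqrt n}\Big(c_K\int|t|^k|\varphi_0|^2(1-\cos t)+o_P(1)\Big).$$
So property 2 holds with $d_n\asymp n^{-1/2}$.

*The term $\min(b_n^{2k+1},T_s^{2k-4s})$.* We use random signs, as in [1,3]. Let $T=\min(T_s,\epsilon/b_n)$ and $a^2=\eta T^{2\beta-1/2}/n$. Take
$$f=f_0+a\sum_{1\le l\le T/3}\theta_l\,u_{T+3l},$$
with independent symmetric signs $\theta_l$. Since $a^2T\le\eta T^{-2s}$, we have $aT\to0$, and $f\in\mathcal F(s,L)$ for large $L$ and $n$.

Let $G$ be the Gram matrix of the functions $u_{T+3l}*h$ in $L^2(1/g_0)$. By (21), $\|G\|\le CT^{-2\beta}$. If $\theta'$ is an independent copy of $\theta$, the likelihood ratio of the mixture has second moment
$$E(1+a^2\theta^{\top}G\theta')^n\le E\exp\big(n^2a^4|G\theta|^2/2\big)\le e^{C\eta^2}$$
under $P_0$. This gives property 1.

Next, $S_f(b)=2\int_{|t|>1}\partial\kappa_b\,(|\varphi|^2+\ell)$. For $b\in W$, the deterministic part has modulus at least $cT^ka^2T$, by the choice of $\epsilon$. By Lemma 3.1 the random part is $O_P(T^{k+\beta}(a^2T/n)^{1/2})$, uniformly in $b$ and $\theta$. This is smaller by a factor of order $T^{-1/4}$. So we may take $d_n^2\asymp T^{2k+4\beta+1}/n^2$, which has the required order.

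*The term $b_n^{2s+1}$.* If $s<k+1/2$, the previous term is at least $\min(b_n^{2k+1},b_n^{4s-2k})\ge b_n^{2s+1}$. So assume $s\ge k+1/2$. Take $T=\epsilon/b_n$ and $f=f_0+\eta T^{-s}u_T$. By (21), the $\chi^2$ distance for one observation is at most $C\eta^2T^{-2s-2\beta}\le C\eta^2/n$. This gives property 1.

On the support of $\delta_T$ we have $\partial\kappa_b(t)=\partial\kappa_b(T)+O(T^{k-1})$, and $E|\hat\varphi|\le CT^\beta/\sqrt n$ under $P_0$. Thus, under $P_0$ and uniformly on $W$,
$$S_f(b)=2\eta T^{-s}\Big(\partial\kappa_b(T)\,\frac1n\sum_l\psi_T(Y_l)+O_P\big(T^{k+\beta-1}/\sqrt n\big)\Big),\qquad\psi_T(y)=\int e^{\mathrm ity}\,\bar\delta_T/\Phi_h .$$
Here $|\partial\kappa_b(T)|\ge cT^k$, $|\psi_T|\le CT^\beta$, and $\psi_T(Y)$ has mean zero under $P_0$.

We have $\int\psi_T\,(u_T*h)\,dy=\int|\delta_T|^2$. So the Cauchy–Schwarz inequality and (21) give $\int\psi_T^2g_0\,dy\ge cT^{2\beta}$. By Lindeberg's theorem, for small $c$ and large $n$,
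$$P_0\big(\inf_W|S_f|\ge cT^{k+\beta-s}/\sqrt n\big)\ge9/10 .$$
Together with property 1, this gives property 2 with $d_n\asymp b_n^{s+1/2}$.

*The case $s\le k$.* We construct a density whose risk has two minimizers. Let $T=C_1n^{1/(2s+2\beta+1)}$, so that $T\ge C_1/b_n$, and let $v_T=v(1/T)$. For the density $f_0+\theta u_T$, the mean of $ISE$ is
$$M_\theta(b)=M_0(b)-\theta^2q(b)+\theta^2\int|\delta_T|^2,\qquad q(b)=\int\big(2\kappa_b-(1-\tfrac1n)\kappa_b^2\big)|\delta_T|^2 .$$
The function $q$ is bounded and vanishes for $b\ge2/T$.

For $b\le2/T$ we have $M_0(b)\ge c_1v_T$. If $C_1$ is large, then $\min M_0\le Cb_n^{2k}\le c_1v_T/2$. So a minimizer $b_2$ of $M_0$ exceeds $2/T$. On the other hand, at $b=c/T$ with $c$ small, $q$ is bounded below by a positive constant and $M_0\le Cv_T$. By continuity there are $\theta_*\asymp\sqrt{v_T}$ and $b_1\le2/T$ such that
$$M_0(b_1)-\theta_*^2q(b_1)=\min_{b\le2/T}\big(M_0(b)-\theta_*^2q(b)\big)=M_0(b_2).$$
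Both $b_1$ and $b_2$ then minimize $M_{\theta_*}$. Also $q(b_1)\ge c_1v_T/(2\theta_*^2)\ge c$.

Put $\theta_\pm=\theta_*\pm d$, where $d=C_2\sqrt{v_T/T}=o(\theta_*)$. We have $\theta_*\to0$ and $\theta_*^2T^{2s}\le C$. So the three densities belong to $\mathcal F(s,L)$ for large $n$, with $L$ not depending on $C_2$.

Let $\Gamma(b)=\int f_bu_T\,dy$. Then $\Gamma(b_2)=0$. Under $\theta_*$, the variable $\Gamma(b_1)$ has mean
$$\theta_*\int\kappa_{b_1}|\delta_T|^2\ge\theta_*q(b_1)/2\ge c\sqrt{v_T}$$
and variance at most $Cv_T/T$. Moreover $ISE_{\theta_\pm}=ISE_{\theta_*}\mp2d\,\Gamma$, up to a term free of $b$. Compare $b$ with $b_1$ for $\theta_+$, and with $b_2$ for $\theta_-$. Adding the two comparisons gives, for every $b$ and every sample,
$$REG_{\theta_+}(b)+REG_{\theta_-}(b)\ge2d\,\Gamma(b_1)-REG_{\theta_*}(b_1)-REG_{\theta_*}(b_2).$$

Now $v_TT^{-1/2}\asymp n^{-\rho(s)}$. By (18), if $C_2$ is large, the right side exceeds $2n^{-\rho(s)}$ with $P_{\theta_*}$-probability at least $3/4$ for large $n$. So for one of the two signs, the event $\{REG_{\theta_\pm}(\tilde b)\ge n^{-\rho(s)}\}$ has $P_{\theta_*}$-probability at least $3/8$.

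The observation densities under $\theta_\pm$ are at least $g_0/2$. By (21), $dP_{\theta_*}/dP_{\theta_\pm}$ therefore has second moment at most $e^{CC_2^2}$ under $P_{\theta_\pm}$. By the Cauchy–Schwarz inequality, the event has $P_{\theta_\pm}$-probability at least $(3/8)^2e^{-CC_2^2}$. ∎

### 3.6. Proof of Theorem 2.3

(i) We use Theorem 1 of Hall [10]. Let $H_n$ be a symmetric degenerate kernel, and put $G_n(y,y')=EH_n(Y,y)H_n(Y,y')$. Suppose that
$$EG_n^2+n^{-1}EH_n^4=o\big((EH_n^2)^2\big),$$
where the kernels are evaluated at $(Y_1,Y_2)$. Then $\sum_{l<m}H_n(Y_l,Y_m)$ is asymptotically normal with mean zero and variance $n^2EH_n^2/2$.

Let $a\ne0$ be a profile, let $A(t)=|t|^ka(|t|^k)$, and let $b\in W$ be nonrandom. The kernel $H_n$ of $\int A(bt)U$ is obtained by centring $w_b(y-y')$, where $w_b(y)=\int e^{\mathrm ity}A(bt)\omega^2$. We have $\sup|w_b|\le Cb^{-2\beta-1}$. By Parseval's identity, the integral operator on $L^2(g)$ with kernel $w_b(y-y')$ has norm at most $Cb^{-2\beta}$.

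By (A.5), $b^{2\beta+1}w_b(b\,\cdot)$ converges in $L^2$. The density of $Y_1-Y_2$ is bounded and continuous, and equals $\int g^2dy$ at zero. Centring changes the second moment by at most twice the squared operator norm. Hence
$$EH_n^2\sim b^{-4\beta-1}c_h^{-4}\Big(\int g^2dy\Big)\int|t|^{4\beta}A^2 .$$
Also $EG_n^2\le Cb^{-4\beta}EH_n^2$ and $EH_n^4\le Cb^{-4\beta-2}EH_n^2$. Hall's condition follows, since $b\to0$ and $nb\to\infty$. Therefore
$$b_n^{-k-1/2}\int|t|^ka(|bt|^k)\,U\tag{22}$$
is asymptotically centred normal, with variance bounded away from zero and infinity. At $b=b_*$ the variance converges.

By (7), $\partial ISE=2\int\partial\kappa_b\,(U+\ell)$ at $\hat b_{CV}$. The linear term is $o_P(b_n^{k+1/2})$ by (19). By Lemmas 3.1 and 3.3, replacing $\hat b_{CV}$ by $b_*$ in the other term changes it by at most
$$C\,|\hat b_{CV}^k-b_*^k|\sum_{2^j\le C/b_n}2^{2jk}Q_j=o_P(b_n^{k+1/2}).$$
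The limit law follows from (17) and (22) with $a=\kappa'$.

For nonrandom $b\in W$, use (6), (19) and (22) with $a=(\kappa^2)'$. They show that $b_n^{-k-1/2}\partial ISE(b)$ is a nonrandom number plus an asymptotically normal variable with variance bounded below. So it falls in a shrinking neighbourhood of zero with probability tending to zero. Now (16) gives the claim, both on and off $W$.

(ii) Condition (A.4) holds with $\nu=s-\beta$. So (11) gives
$$\sqrt n\,\partial ISE(\hat b)=-2c_KZ_n+o_P(1),$$
and (17) gives the limit. Both expansions are uniform along a sequence of densities converging in $H^s$. Along such a sequence $R$ converges, $g$ converges uniformly and $\psi$ converges in $L^2$. Lindeberg's theorem then gives the same limit for $Z_n$.

(iii) Let $u$ be a smooth compactly supported function minus a constant, chosen so that $Eu(X)=0$. For fixed $\theta$, the function $f^\theta=f(1+\theta u/\sqrt n)$ is a density for large $n$, and it converges to $f$ in $H^s$. The density of $Y$ under $f^\theta$ is $g(1+\theta m_u/\sqrt n)$, where $m_u(Y)=E(u(X)\mid Y)$ is bounded. By Parseval's identity,
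$$\mu_u\triangleq\int|t|^k\varphi\,\overline{\Phi_{fu}}=E\psi(Y)m_u(Y).$$
Since $fu\in H^s$, we have $E\int_{|t|\le C_0/b_n}|t|^k|\xi||\Phi_{fu}|\le C(nb_n)^{-1/2}\to0$. Thus, under $f^\theta$ and uniformly on $W$,
$$\partial ISE_{f^\theta}(b)=\partial ISE_f(b)+2c_Kn^{-1/2}\big(\theta\mu_u+o_P(1)\big).$$
The quantity $\Theta_n=-\sqrt n\,\partial ISE_f(\tilde b)/(2c_K)$ is a statistic that does not depend on $\theta$. By (17), on the event $\{n\,REG_{f^\theta}(\tilde b)\le z\}$,
$$n\,REG_{f^\theta}(\tilde b)=\frac k{NR}(\Theta_n-\theta\mu_u)^2+o_P(1).\tag{23}$$

Suppose $Em_u(Y)^2>0$. The submodel is differentiable in quadratic mean, with score $m_u$. The Hájek–Le Cam local asymptotic minimax theorem [21, Theorem 8.11] gives, for every $z'>0$,
$$\sup_I\ \liminf_{n\to\infty}\ \max_{\theta\in I}P_{f^\theta}\big(|\Theta_n-\theta\mu_u|>z'\big)\ge P\Big(\big|\mathcal N\big(0,\mu_u^2/Em_u(Y)^2\big)\big|>z'\Big),$$
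where $I$ ranges over finite sets.

If a centred $m\in L^2(g)$ is orthogonal to every $m_u$, then $E(m(Y)\mid X)=0$, and so $m=0$ by (A.7). The functions $m_u$ are therefore dense among the centred elements of $L^2(g)$. It follows that
$$\sup_u\ \mu_u^2/Em_u(Y)^2=\operatorname{Var}\psi(Y).$$
Combine this with (23), and let $z'$ decrease to $(zNR/k)^{1/2}$. This completes the proof. ∎
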